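\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\0}{{\bf 0}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\In}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Convexity Proof of False Discovery Rate Control for Multiple Tissue eQTL Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-tissue studies of expression quantitative trait loci (eQTL) test millions of dependent hypotheses. The MT-eQTL method of Li, Shabalin, Rusyn, Wright and Nobel does this by applying a data-dependent threshold to local false discovery rates. Their main theorem states that the marginal false discovery rate of the procedure tends to its target whenever an empirical ratio converges pointwise in probability. In this paper we give a short, self-contained proof. After a linear change of variables, the reciprocal of the local false discovery rate is strictly convex in one coordinate. This supplies all the regularity that is needed, and the theorem follows on evaluating the empirical ratio at two points. We obtain the limit at every target level, and thereby correct the range of levels in the original statement. The same proof applies to tests in a subset of tissues.
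\end{abstract}

\section{Introduction}

An expression quantitative trait locus (eQTL) is a pair, consisting of a gene and a single nucleotide polymorphism (SNP), in which genotype is associated with expression. The association may be present in some tissues and absent from others. A multi-tissue study examines a very large number of pairs, and the test statistics of neighboring SNPs are strongly correlated. A useful guarantee on the false discovery rate (FDR) must therefore ask little of their joint distribution.

\citet{li2018mt} gave such a guarantee for their MT-eQTL model. Their procedure ranks the pairs by local FDR, and rejects as long as the running average stays below a target $\alpha$. Their Theorem 3.2 asserts that the expected number of false discoveries, divided by the expected number of discoveries, tends to $\alpha$. Much of the proof is spent on two facts about the local FDR: its distribution has no atoms, and it takes arbitrarily small values.

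In this paper we derive both facts from one observation. The reciprocal of the local FDR is an average of exponential functions, and so is strictly convex along a family of parallel lines. A strictly convex function on a line takes each value at most twice, which rules out atoms. It is also unbounded above, which produces small values of the local FDR.

The paper makes three contributions:
1) a proof of the theorem that uses no analytic functions, induction on dimension, eigenvalue bounds, or subsequences;
2) the value of the limit at every level $\alpha$, which shows that the original statement requires $\alpha$ to be at most the prior null probability;
3) an extension to subsets of tissues.
The results are stated in Section \ref{sec:inf} and proved in full in the appendices.

\subsection{Related work}

The local FDR is due to \citet{efron2001}. Thresholding its running average was proposed by \citet{newton2004} and studied by \citet{sun2007}. When the threshold is fixed, the marginal FDR does not depend on the dependence between tests; see \citet{heller2021} and \citet{karmakar2022}. Asymptotic comparison of a random threshold with fixed ones is a standard technique \citep{genovese2004,storey2004}, and the second half of our proof is an instance of it.

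The closest work is the proof of \citet{li2018mt}, which passes through four lemmas and a proposition. It shows that level sets of the local FDR are null by an induction on dimension, using conditional normal densities and the zeros of analytic functions. A separate eigenvalue argument addresses the infimum of the local FDR. Strict monotonicity of the population FDR curve, a lemma on inverse functions, and a diagonal argument then give convergence of the threshold. The last step compares the procedure with a fixed-threshold rule, and we retain that step. The theorem is invoked again in \citet{li2018ht}, but we know of no later proof. One could shorten the original by quoting the fact that a non-zero real analytic function on $\real^K$ has a null zero set \citep{mityagin2015}. This delegates the induction to an outside result and leaves the other steps in place.

The convexity that we exploit is classical. It underlies the convex acceptance regions of \citet{birnbaum1955} for exponential families, and the regions with convex sections of \citet{matthes1967} for composite null hypotheses. In one dimension it also follows from the identity of \citet{efron2009} between the posterior variance and the second derivative of the negative log local FDR; see also \citet{xiang2024}. What we add is its use in place of the regularity arguments above.

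\section{The MT-eQTL Model}

Let $K$ be the number of tissues. A gene-SNP pair has a configuration $\bGam \in \{0,1\}^K$, marking the tissues in which it is an eQTL, and a vector of z-statistics $\bZ \in \real^K$. The model of \citet{li2018mt} specifies their joint distribution by
\begin{equation}
\label{model}
\bZ = \bmu + \bW, \qquad \bmu = \bGam \cdot \bbeta ,
\end{equation}
where $\bGam \sim \bp$, $\bbeta \sim {\cal N}_K(\bmu_0,\Sigma)$ and $\bW \sim {\cal N}_K(\0,\Delta)$ are independent, and the dot is the entrywise product. We take $\Delta$ to be positive definite. Given $\bGam = \bgam$, the vector $\bZ$ then has the density $f_{\bgam}$ of ${\cal N}_K(\bmu_0 \cdot \bgam, \, \Delta + \Sigma \cdot \bgam\bgam^T)$. Its marginal density $f = \sum_{\bgam} p_{\bgam} f_{\bgam}$ is positive and continuous.

\section{Multi-Tissue eQTL Inference}
\label{sec:inf}

\subsection{The Local FDR Procedure}

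\noindent
{\bf Definition:} For the null hypothesis $\bGam = \0$, the {\em local false discovery rate} is
\[
\eta(\bz) \ = \ \pr(\bGam = \0 \mid \bZ = \bz) \ = \ \frac{p_{\0} f_{\0}(\bz)}{f(\bz)} .
\]

For each $n$, let $\{(\bGam_\lambda,\bZ_\lambda) : \lambda \in \Lambda_n\}$ be a finite, non-empty family of pairs. Each pair is distributed as $(\bGam,\bZ)$, and their joint distribution is arbitrary. Write $U = \eta(\bZ)$ and $U_\lambda = \eta(\bZ_\lambda)$. For $0 < t \leq 1$ set
\[
F(t) = \frac{\E[\, U \, \In(U \leq t) \,]}{\pr(U \leq t)}
\qquad \mbox{and} \qquad
\hat F_n(t) = \frac{\sum_{\lambda \in \Lambda_n} U_\lambda \, \In(U_\lambda \leq t)}
{\sum_{\lambda \in \Lambda_n} \In(U_\lambda \leq t)} ,
\]
with $\hat F_n(t) = 0$ when its denominator vanishes. Given a target $\alpha$, the procedure rejects the hypothesis $\bGam_\lambda = \0$ when $U_\lambda$ is at most
\[
\hat\theta_n \ = \ \sup\{ t \in (0,1) : \hat F_n(t) \leq \alpha \} .
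\]
It makes $N_n$ discoveries, of which $M_n$ are false, where
\[
N_n = \sum_{\lambda \in \Lambda_n} \In(U_\lambda \leq \hat\theta_n),
\qquad
M_n = \sum_{\lambda \in \Lambda_n} \In(\bGam_\lambda = \0) \, \In(U_\lambda \leq \hat\theta_n) .
\]
The ratio $\E M_n / \E N_n$ is its marginal FDR.

\subsection{Theoretical Justification of the Procedure}

Throughout we take $0 < p_{\0} < 1$, so that $\eta$ has values in $(0,1)$. This is implicit in the original theorem. If $p_{\0} = 1$ then $F$ is undefined on $(0,1)$, and if $p_{\0} = 0$ then its requirement $0 < \alpha < \sup \eta$ cannot be met.

\begin{thm}
\label{thm:FDR}
Suppose that in Model (\ref{model}) the matrix $\Delta$ is positive definite and $\Sigma$ has positive diagonal entries. Suppose also that $\hat F_n(t) \to F(t)$ in probability for every $t \in (0,1)$. Then for every $\alpha \in (0,1)$,
\[
\frac{\E M_n}{\E N_n} \ \to \ \min(\alpha, p_{\0}) \qquad \mbox{as } n \to \infty .
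\]
\end{thm}

For $\alpha \leq p_{\0}$ this is Theorem 3.2 of \citet{li2018mt}. That theorem claims the limit $\alpha$ for all $\alpha < \sup\eta$, but its proof starts from a solution of $F(\theta) = \alpha$, and there is none when $\alpha > p_{\0}$. In that range the claim is false. For example, take $K = 1$, $\Delta = 1$, $\Sigma = 3$, $\bmu_0 = 0$ and $p_{\0} = 1/2$, so that $\eta(0) = 2/3$, and let $\alpha = 0.6$. With $n$ independent pairs the convergence hypothesis holds by the law of large numbers, and the average of all the $U_\lambda$ tends to $1/2$. Thus every hypothesis is rejected with probability tending to one, and the marginal FDR tends to $1/2$. Theorem \ref{thm:FDR} gives the original conclusion at every level where it is true, and shows that the FDR is asymptotically controlled at the remaining levels as well. The proof is in Appendix \ref{app:main}.

\subsection{Subsets of Tissues}

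To detect eQTL in a set of tissues $S \subseteq \{1,\ldots,K\}$, \citet{li2018mt} propose the statistic $\eta_S(\bz) = \pr(\bGam_S = \0 \mid \bZ = \bz)$, where $\bGam_S = (\Gamma_k : k \in S)$. Their theorem does not cover this test. Our argument extends to it with one change, given in Appendix \ref{app:subset}.

\begin{prop}
\label{prop:subset}
Suppose that $\pi_S = \pr(\bGam_S = \0)$ lies in $(0,1)$. Then Theorem \ref{thm:FDR} holds for the null hypothesis $\bGam_S = \0$, with $\eta_S$ and $\pi_S$ in place of $\eta$ and $p_{\0}$ throughout.
\end{prop}

\section{Conclusion}

We have shown that asymptotic FDR control in the MT-eQTL model follows from strict convexity of a likelihood ratio in one direction. The convexity comes from the Gaussian noise $\bW$. Normality of the effect sizes is not needed: the proof of Theorem \ref{thm:FDR} applies to any distribution of $\bbeta$ for which $\pr(\bmu \neq \0) > 0$. As in the original theorem, the model parameters are treated as known, and the effect of estimating them is not addressed here.

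\appendix

\section{Proof of Theorem \ref{thm:FDR}}
\label{app:main}

\subsection{Distribution of the Local FDR}

\begin{lem}
\label{lem:convex}
For every $t > 0$ we have $\pr(U = t) = 0$ and $\pr(U \leq t) > 0$.
\end{lem}

\begin{proof}
By (\ref{model}), $f(\bz) = \E f_{\0}(\bz - \bmu)$, where $f_{\0}$ is the ${\cal N}_K(\0,\Delta)$ density. Hence for $\bx \in \real^K$,
\begin{equation}
\label{laplace}
g(\bx) \ := \ \frac{p_{\0}}{\eta(\Delta\bx)}
\ = \ \frac{f(\Delta\bx)}{f_{\0}(\Delta\bx)}
\ = \ \E \exp\Big( \bmu^T \bx - \tfrac12 \, \bmu^T \Delta^{-1} \bmu \Big) .
\end{equation}
As a ratio of positive continuous densities, $g$ is finite and continuous. Since $p_{\0} < 1$, some $k$ has $\pr(\Gamma_k = 1) > 0$, and then $\pr(\mu_k \neq 0) > 0$ because $\Sigma_{kk} > 0$. Fix all coordinates of $\bx$ except $x_k$. The integrand in (\ref{laplace}) is a positive multiple of $e^{\mu_k x_k}$, which is convex in $x_k$, and strictly so when $\mu_k \neq 0$. Thus $g$ is strictly convex in $x_k$. On each line parallel to the $k$-th axis it therefore takes each value at most twice, and is unbounded above.

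It follows that $\{g = p_{\0}/t\}$ has Lebesgue measure zero, by Fubini's theorem, and that the open set $\{g > p_{\0}/t\}$ is non-empty. This proves both claims, since $U = p_{\0}/g(\bX)$ and $\bX = \Delta^{-1}\bZ$ has an everywhere positive density.
\end{proof}

\subsection{Proof of Theorem \ref{thm:FDR}}
\label{app:bracket}

Let $G(t) = \pr(U \leq t)$, so that $G(0) = 0$ and $G(1) = 1$. By Lemma \ref{lem:convex}, $G$ is continuous and is positive on $(0,1]$, and $F$ is continuous on $(0,1]$. Clearly $F(t) \leq t$ and $F(1) = \E U = p_{\0}$. For $0 < s < t \leq 1$,
\[
G(t) \, \{ F(t) - F(s) \} \ = \ \E\big[ \{U - F(s)\} \, \In(s < U \leq t) \big] .
\]
As $F(s) \leq s$, we get $F(s) \leq F(t)$, with strict inequality if $G(s) < G(t)$. The same identity for the empirical distribution of the $U_\lambda$ shows that $\hat F_n$ is non-decreasing.

Fix $\epsilon > 0$, and suppose first that $\alpha < p_{\0}$. By the intermediate value theorem there is a $\theta \in (0,1)$ with $F(\theta) = \alpha$. Here $G(\theta) < 1$, as otherwise $F(\theta) = p_{\0}$. By continuity of $G$ we may choose $0 < a < \theta < b < 1$ with
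\[
G(a) < G(\theta) < G(b) \qquad \mbox{and} \qquad G(b) - G(a) \leq \epsilon .
\]
Then $F(a) < \alpha < F(b)$, so $\hat F_n(a) < \alpha < \hat F_n(b)$ with probability tending to one. Since $\hat F_n$ is non-decreasing,
\begin{equation}
\label{bracket}
\pr( a \leq \hat\theta_n \leq b ) \ \to \ 1 .
\end{equation}
If instead $\alpha \geq p_{\0}$, take $\theta = b = 1$ and choose $a \in (0,1)$ with $1 - \epsilon \leq G(a) < 1$. Then $F(a) < F(1) \leq \alpha$, and (\ref{bracket}) holds again. In both cases $\theta$ does not depend on $\epsilon$, and $F(\theta) = \min(\alpha,p_{\0})$.

For each $\lambda \in \Lambda_n$,
\begin{equation}
\label{compare}
\big| \In(U_\lambda \leq \hat\theta_n) - \In(U_\lambda \leq \theta) \big|
\ \leq \ \In(a < U_\lambda \leq b) + \In(\hat\theta_n \notin [a,b]) .
\end{equation}
The expectation of the right side is the same for all $\lambda$, and is at most $\epsilon + o(1)$. Take expectations and average over $\lambda$, with and without the factor $\In(\bGam_\lambda = \0)$. As $\epsilon$ is arbitrary, we obtain
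\[
\frac{\E M_n}{|\Lambda_n|} \ \to \ \pr(\bGam = \0, \, U \leq \theta) = \E[\, U \, \In(U \leq \theta) \,]
\qquad \mbox{and} \qquad
\frac{\E N_n}{|\Lambda_n|} \ \to \ G(\theta) > 0 ,
\]
where the equality comes from conditioning on $\bZ$. The ratio of the two limits is $F(\theta) = \min(\alpha,p_{\0})$. \qed

\medskip

\noindent
{\bf Remark:} In practice one sorts the $U_\lambda$ and rejects the longest initial segment whose average is at most $\alpha$. This step-up rule can differ from the threshold rule at values equal to $\hat\theta_n$, but it has the same limit however ties are broken. Indeed, it rejects every $U_\lambda \leq a$ when $\hat F_n(a) < \alpha$, and it rejects no $U_\lambda > b$ when $\hat F_n(b) > \alpha$ or $b = 1$. With probability tending to one it therefore agrees with the rule $U_\lambda \leq \theta$ outside $(a,b]$, which is all that the comparison (\ref{compare}) requires.

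\section{Proof of Proposition \ref{prop:subset}}
\label{app:subset}

The calculation in (\ref{laplace}) gives $1/\eta_S(\Delta\bx) = g(\bx)/g_S(\bx)$, where
\[
g_S(\bx) \ = \ \sum_{\bgam : \bgam_S = \0} \frac{p_{\bgam} f_{\bgam}(\Delta\bx)}{f_{\0}(\Delta\bx)}
\ = \ \E\Big[ \In(\bGam_S = \0) \exp\Big( \bmu^T\bx - \tfrac12 \, \bmu^T\Delta^{-1}\bmu \Big) \Big] .
\]
This function is continuous, and is positive because $\pi_S > 0$. Since $\pi_S < 1$, the index $k$ in the proof of Lemma \ref{lem:convex} can be chosen in $S$. On the event $\bGam_S = \0$ we have $\mu_k = 0$, so $g_S$ does not depend on $x_k$. Hence $g/g_S$ is strictly convex in $x_k$, and the conclusions of the lemma follow for $\eta_S(\bZ)$ as before. Section \ref{app:bracket} uses only those conclusions and the fact that $U \in (0,1)$ is the conditional probability of the null hypothesis given $\bZ$. It therefore applies with $U = \eta_S(\bZ)$ and $\E U = \pi_S$. \qed

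\end{document}
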